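\documentclass[a4paper,onecolumn,notitlepage,nofootinbib,pra,aps,10pt]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\avg}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\disc}{disc}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Parameterized IQP Circuits without Hidden Units Approximate Almost Every Probability Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Parameterized instantaneous quantum polynomial (IQP) circuits on $n$ qubits have $2^n-1$ free phases, as many as a distribution over $n$ bits has free probabilities. They are nevertheless not universal, and the known remedy adds about $n$ hidden qubits. We ask how many hidden qubits are needed to approximate a \emph{typical} distribution, and prove that the answer is none. For any fixed $\varepsilon>0$, all but a doubly exponentially small fraction of the probability simplex lies within total variation distance $\varepsilon$ of the model without hidden units. More generally, the model approximates every pseudorandom distribution with Porter--Thomas statistics, and the phases can be found with a number of fast Hadamard transforms independent of $n$. As a consequence, three diagonal layers on the visible qubits alone approximate every distribution when $n$ is large.
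\end{abstract}

\maketitle

\section{Introduction}\label{s:intro}

Quantum circuit Born machines built from IQP circuits (IQP-QCBMs) have attracted attention because they can be trained on classical hardware \cite{recio}. With all diagonal gates available, the model has exactly as many parameters as a distribution over $n$ bits. Even so, it misses some distributions already for $n=2$ \cite{recio}. Kurkin, Shen, Pielawa, Wang and Dunjko \cite{note,kernel} made it universal by tracing out $m$ hidden qubits. They obtain error $O(2^{n-m})$ with phases in $\{0,\pi\}$, and error zero with general phases and $m=n+1$. Conversely, exact universality fails for $m\le(n-3)/2$ \cite{bako}.

All of these results concern the hardest target. They do not say whether hard targets are the rule or the exception, and counting parameters gives no guidance, since the count is exactly critical. We show that, for approximation, they are the exception. \emph{If $p$ is drawn uniformly from the probability simplex and $n$ is large, then with probability at least $1-\exp(-\varepsilon^22^{n-1})$ some IQP circuit without hidden units generates $p$ up to error $\varepsilon$.} We know of no earlier guarantee for such targets with $o(n)$ hidden qubits. Our result follows from a deterministic criterion, which also covers the outputs of deep random circuits and yields a worst-case statement for circuits with two or three diagonal layers.

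The underlying task is to find a vector with prescribed moduli both before and after a Hadamard transform. Its Fourier analogue is the design of phase-only holograms, for which there are heuristics \cite{gs} and upper bounds on the achievable efficiency \cite{wyrowski}. When both sets of moduli are constant, a solution exists for every unitary transform \cite{idel}. We build the vector in small increments, so that its entries follow one martingale and the entries of its transform follow another. Steering an iteration along a martingale is an idea from spin glass optimization \cite{subag,montanari,ams}. The iteration itself is a form of orthogonal approximate message passing \cite{oamp,vamp}, whose behavior for Hadamard matrices is studied in Refs.~\cite{dls,wzf,gorini}. The new steps are a condition under which two martingales can be coupled through the transform (Lemma~\ref{l:match}), and a pair of martingales that meets it at the critical parameter count (Lemmas~\ref{l:circle} and~\ref{l:pt}).

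Section~\ref{s:prelims} fixes the definitions. Section~\ref{s:results} contains the statements and proofs, and Section~\ref{s:discussion} discusses their meaning for the model.

\section{Preliminaries}\label{s:prelims}

We write $N=2^n$ and $\chi_h(s)=(-1)^{h\cdot s}$. The matrix $H=(\chi_x(s)/\sqrt N)_{s,x}$ is a layer of $n$ Hadamard gates. The average of the entries of a vector $\mathbf u$ of length $N$ is $\avg{\mathbf u}$, and $\|\cdot\|_F$ is the Frobenius norm.

\begin{definition}[IQP-QCBM with $m$ hidden units \cite{note}]
The model applies Hadamard gates, an arbitrary diagonal unitary, and Hadamard gates again to $|0\rangle^{\otimes(m+n)}$, and measures the last $n$ qubits. With $K=2^m$, its output distributions are \cite[Lemma~2]{note}
\begin{equation}\label{e:model}
q(s)=\frac1{KN}\sum_{k=1}^K|(Hf_k)(s)|^2,\qquad f_k\in\C^N,\quad |f_k(x)|=1\ \text{ for all }x .
\end{equation}
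We let $\Delta_m(p)$ be the minimum of $\|\sqrt p-\sqrt q\|_2$ over these $q$.
\end{definition}

By the Cauchy--Schwarz inequality, the Hellinger distance $\|\sqrt p-\sqrt q\|_2$ is an upper bound on the total variation distance.

\begin{definition}[Discrepancy]
Let $W\ge0$ be a random variable with mean $1$ and a continuous distribution function. For a distribution $p$ over $\{0,1\}^n$, set
\[
\disc_W(p)=\sup_{\tau}\max_{h\in\{0,1\}^n}\Big|\frac1N\sum_s\big(\mathbf 1[Np(s)>\tau]-\Pr[W>\tau]\big)\chi_h(s)\Big| .
\]
In the Porter--Thomas case, where $W$ is exponential with mean $1$, we write $\disc(p)$.
\end{definition}

The term $h=0$ compares the histogram of the numbers $Np(s)$ with the law of $W$. The other terms measure the correlation of the level sets of $p$ with parities. The empirical distribution function has jumps, so $\disc_W(p)\ge1/(2N)$. Small discrepancy therefore forces $n$ to be large.

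\begin{definition}[Isotropic martingale and its efficiency]
Let $(X_t)_{0\le t\le1}$ be a continuous martingale in $\R^d$ with $\E|X_t|^2=t$ and quadratic covariation $U_t^2\,dt$, where $U_t$ is positive semidefinite. We call it isotropic if all the matrices $\E U_t$ and $\E U_tU_{t'}$ are multiples of the identity. Its efficiency is
\begin{equation}\label{e:eff}
\eta_X(t)=\frac{(\E\tr U_t)^2}{d\;\E\|U_t\|_F^2}\in[0,1].
\end{equation}
\end{definition}

On an extension of the probability space, $X_t=\int_0^tU\,dB$ for a standard Brownian motion $B$ \cite[Theorem~3.4.2]{ks}. The efficiency is the share of the variance of $dX$ carried by the linear term $(\E U)\,dB$. Our normalization gives $\E\|U_t\|_F^2=1$. The ratio \eqref{e:eff} is unchanged by a deterministic time change, so it may be computed with any convenient clock.

\section{Results}\label{s:results}

\subsection{From martingales to circuits}

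We first show that certain iterations of $H$ produce vectors that look Gaussian. The argument is the moment method of Refs.~\cite{dls,wzf,gorini}. We give it in full because our target $p$ is deterministic and its discrepancy may vanish arbitrarily slowly.

Let $\Gamma=(V,E)$ be a fixed connected multigraph. Each oriented edge $e$ carries a real $N\times N$ matrix $A_e$, and reversing the edge transposes the matrix. Each vertex $v$ carries a weight $\omega_v\in\R^N$. Put
\[
S(\Gamma)=\sum_{i:V\to\{1,\dots,N\}}\ \prod_{e=(u,v)}A_e(i_u,i_v)\prod_v\omega_v(i_v).
\]
The bound $O(N)$ in the next lemma is a special case of a theorem of Mingo and Speicher \cite{ms}.

\begin{lemma}\label{l:graph}
Suppose that all degrees of $\Gamma$ are even, and that the operator norms $\|A_e\|$ and the norms $\|\omega_v\|_\infty$ stay bounded as $N\to\infty$. Then $S(\Gamma)=O(N)$. Suppose in addition that the entries of all the $A_e$ tend to zero uniformly. If $\Gamma$ has a loop, or has minimum degree at least $4$, then $S(\Gamma)=o(N)$.
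\end{lemma}

\begin{proof}
Multiply the edge matrices along an Euler tour, inserting each $\diag(\omega_v)$ once. For every two consecutive visits to a vertex, insert at both visits a new diagonal matrix of independent random signs. Averaging over the signs forces the two indices to agree, so the expected trace of the product is $S(\Gamma)$. This gives $S(\Gamma)=O(N)$. It also gives, for each edge $e$,
\begin{equation}\label{e:frob}
|S(\Gamma)|\le C\sqrt N\,\|A_e\|_F ,
\end{equation}
with $C$ independent of $A_e$. The matrix on a loop may be replaced by its diagonal, so \eqref{e:frob} settles the case of a loop. Assume now that there are no loops and that all degrees are at least $4$.

If $\Gamma$ is $4$-edge-connected, it contains two edge-disjoint spanning trees \cite{nw}. For each tree, the sum over $i$ of the product of its squared edge entries is $O(N)$, as one sees by summing out leaves. Since $|E|\ge2|V|$, at least one edge lies in neither tree. Bound all such edges by their largest entry and apply Cauchy--Schwarz to the two trees. This gives $S(\Gamma)=o(N)$.

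Otherwise some cut has exactly two edges, because all cuts are even. Let $R$ be an inclusion-minimal vertex set with two outgoing edges, and let $u,u'\in R$ be their endpoints, possibly equal. Then $|R|\ge2$. Split $R$ into two nonempty parts joined by $c$ edges. By minimality each part has at least four outgoing edges. Hence $2c+2\ge8$, so $c\ge3$, and $c\ge4$ if $u$ and $u'$ lie in the same part. It follows that two copies of the induced graph $\Gamma[R]$, glued at $u$ and at $u'$, form a $4$-edge-connected graph $\Gamma'$.

Let $P(i,j)$ be the sum for $\Gamma[R]$ restricted to $i_u=i$ and $i_{u'}=j$. Then $\|P\|_F^2=S(\Gamma')=o(N)$ by the previous case. Replace $\Gamma[R]$ by a single edge from $u$ to $u'$ carrying $P$. The graph stays connected with even degrees, and \eqref{e:frob} completes the proof.
\end{proof}

Our iteration passes vectors between the two sides of the last Hadamard layer, which we call the \emph{input} side and the \emph{output} side. Let $a$ be a random variable, assigned to the output side. Let $Z_1,\dots,Z_\ell$ be standard Gaussians, independent of each other and of $a$. A \emph{program} is a list of steps $F_k\to Z_k$, $k=1,\dots,\ell$, with three properties:
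\begin{enumerate}
\item $F_k$ and $Z_k$ are assigned to opposite sides;
\item $F_k$ is a function of those of $a,Z_1,\dots,Z_{k-1}$ that lie on its own side;
\item on each side, the $F_k$ and $Z_k$ that lie there form an orthonormal system in $L^2$.
\end{enumerate}
The program is \emph{polynomial} if $a$ takes finitely many values and each $F_k$ is a polynomial in the Gaussians.

To \emph{run} a program on an orthogonal matrix $A$ and a vector $\mathbf a$ of values of $a$, we compute $\mathbf F_k\in\R^N$ entrywise from the earlier vectors. We then set $\mathbf Z_k=A\mathbf F_k$ if $F_k$ is on the input side, and $\mathbf Z_k=A^{\mathsf T}\mathbf F_k$ otherwise.

\begin{lemma}\label{l:se}
Fix a polynomial program. Let $\mathbf a$ be a sequence of deterministic vectors such that, as $n\to\infty$,
\begin{equation}\label{e:side}
\max_h|\avg{\omega(\mathbf a)\chi_h}|\to0\qquad\text{for every function $\omega$ with }\E\,\omega(a)=0 .
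\end{equation}
Run the program on $A=D'HD$, where $D,D'$ are diagonal matrices of independent uniform signs. Then, for every continuous function $\Phi$ of polynomial growth in the variables of one side,
\[
\E\avg{\Phi(\mathbf a,\mathbf Z)}\to\E\,\Phi(a,Z).
\]
\end{lemma}

\begin{proof}
Gaussian laws are determined by their moments, so it suffices to treat polynomial $\Phi$.

\emph{Step 1: The limit is universal.} Call a sequence of orthogonal matrices $O$ \emph{admissible} if the entries of $O$ tend to zero uniformly, and so do those of $M_\omega=O^{\mathsf T}\diag(\omega(\mathbf a))O$ whenever $\E\,\omega(a)=0$. For $O=H$ we have $M_\omega(x,x')=\avg{\omega(\mathbf a)\chi_{x\oplus x'}}$, so $H$ is admissible.

Run the program on $D'OD$ and expand all the polynomials. Then $\avg\Phi$ becomes a fixed linear combination of terms $S(\Gamma)/N$, where $\Gamma$ is a tree. Its edges join input vertices, of weight $1$, to output vertices, whose weights are functions of $\mathbf a$. Given a labelling $i$, identify the vertices that lie on the same side and have the same label. The labelling survives the average over $D,D'$ exactly when all resulting degrees are even. By inclusion--exclusion over such identifications, $\E\avg\Phi$ is a fixed linear combination of terms $S(\Gamma)/N$ in which $\Gamma$ is connected, has even degrees, and carries $O$ on its edges. By Lemma~\ref{l:graph}, $\E\avg\Phi$ is bounded uniformly in $O$ and $N$.

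We claim that each such term has the same limit for all admissible sequences. We also allow edges $M_\omega$, with $\omega$ centered, between input vertices, and induct on the number of edges. A single vertex without edges gives the mean of its weight. If there is a loop, or the minimum degree is at least $4$, the limit is zero by Lemma~\ref{l:graph}. Otherwise we sum out a vertex of degree $2$, using one of
\[
O^{\mathsf T}\diag(\omega(\mathbf a))O=M_\omega,\qquad OO^{\mathsf T}=I,\qquad OM_\omega=\diag(\omega(\mathbf a))O,\qquad M_\omega M_{\omega'}=M_{\omega\omega'} .
\]
We then write $M_\omega=(\E\omega)I+M_{\omega-\E\omega}$, contract identity edges, and absorb diagonal matrices into output weights. The result is a fixed combination of graphs of the same kind with fewer edges. This proves the claim.

For Haar-random $O$, the admissibility conditions hold in probability, by concentration on the sphere \cite{ledoux}, polarization and a union bound. Moreover $D'OD$ is again Haar-random. By bounded convergence, it remains to compute the limit for a Haar-random $A$.

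\emph{Step 2: The Haar case.} We use the conditioning technique of Refs.~\cite{bolthausen,vamp}. We show by induction that $\mathbf Z_k=\mathbf g_k+\mathbf r_k$, where the $\mathbf g_k$ are independent standard Gaussian vectors and $\avg{|\mathbf r_k|^j}\to0$ in probability for every $j\ge1$.

Suppose that $F_k$ is on the input side; the other case is symmetric. The earlier steps have produced input vectors $\mathbf v_l$ and output vectors $\mathbf v_l'=A\mathbf v_l$, for $l<k$. Given these, $A$ is a Haar-random isometry between the orthogonal complements of their spans. Write $\mathbf F_k=\sum_lc_l\mathbf v_l+\mathbf F^\perp$, with $\mathbf F^\perp$ orthogonal to the $\mathbf v_l$. We may then realize
\[
\mathbf Z_k=\sum_lc_l\mathbf v_l'+\frac{\|\mathbf F^\perp\|_2}{\|\mathbf g^\perp\|_2}\,\mathbf g^\perp,\qquad \mathbf g^\perp=\mathbf g_k-\sum_lc_l'\mathbf v_l',
\]
where $\mathbf g^\perp$ is the part of a fresh Gaussian vector orthogonal to the $\mathbf v'_l$. By induction, the law of large numbers and orthonormality, the normalized Gram matrix of $\mathbf v_1,\dots,\mathbf v_{k-1},\mathbf F_k$ tends to $I$. Thus $c_l,c_l'\to0$ and the ratio of norms tends to $1$. The empirical moments of the $\mathbf v_l'$ are bounded in probability, which completes the induction.

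Hence $\avg\Phi\to\E\,\Phi(a,Z)$ in probability. The expectations converge as well, because $\E\avg\Phi^2\le\E\avg{\Phi^2}$ is bounded by Step~1.
\end{proof}

The next lemma turns two martingales into a circuit. Each increment splits into a Gaussian part and a remainder, whose shares of the variance are $\eta$ and $1-\eta$. We arrange for the transform to send the remainder on either side to the Gaussian part on the other. The variances fit when $\eta_X+\eta_Y=1$.

\begin{lemma}[Matching two martingales]\label{l:match}
Let $K=2^m$, and let $X,Y$ be isotropic martingales in $\C^K=\R^{2K}$ such that
\begin{enumerate}
\item every complex coordinate of $X_1$ has modulus $K^{-1/2}$;
\item $|Y_1|=\sqrt W$, where $W$ is measurable at time $0$ in the filtration of $Y$;
\item $\eta_X(t)+\eta_Y(t)\ge1$ for $0<t<1$.
\end{enumerate}
Then $\Delta_m(p)\to0$ as $\disc_W(p)\to0$.
\end{lemma}

\begin{proof}
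Fix $\varepsilon>0$ and a sequence of distributions with $\disc_W(p)\to0$. Let $d=2K$, and let $\mathbb T\subset\C^K$ be the torus in the first condition. After rescaling the integrands by $\sqrt d$, we have
\[
X_1=d^{-1/2}\int_0^1U\,dB,\qquad Y_1=d^{-1/2}\int_0^1V\,dB' .
\]
Here $\E U_tU_t^{\mathsf T}=\E V_tV_t^{\mathsf T}=I$, $\E U_t=\alpha(t)I$ and $\E V_t=\beta(t)I$, with $\alpha=\sqrt{\eta_X}$ and $\beta=\sqrt{\eta_Y}$.

\emph{Step 1: Removing the slack.} For any measurable $c(t)\in[0,1]$, thresholding an independent uniform variable, known at time $0$, gives signs $\nu_t$ with mean $c(t)$. Replace $(U,dB)$ by $(\nu U,\nu\,dB)$. The driving process is still a Brownian motion, $X_1$ is unchanged, and the matrices $\E U_tU_{t'}^{\mathsf T}$ remain scalar. The function $\alpha$ becomes $c\alpha$. We may therefore assume that $\alpha^2+\beta^2=1$.

\emph{Step 2: Discretization.} Divide $[0,1]$ into $L$ equal intervals. Let $G_j$ be $\sqrt L$ times the increment of $B$ over the $j$th interval. Let $U_{[j]}$ be the average of $U$ over the preceding interval, with $U_{[1]}=0$. By isotropy we can write
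\[
U_{[j]}=\alpha_jI+\sigma_j\tilde U_j,\qquad \sigma_j\ge0,\quad\E\tilde U_j=0,\quad\E\tilde U_j\tilde U_j^{\mathsf T}=I .
\]
If $\sigma_j=0$, we take $\tilde U_j=\pm I$ with an independent uniform sign. Define $G_j'$ and $V_{[j]}=\beta_jI+\sigma_j'\tilde V_j$ in the same way.

As $L\to\infty$, the step processes $U_{[j]},V_{[j]}$ converge to $U,V$ in mean square. Means and standard deviations are Lipschitz in $L^2$. So, as step functions in $L^2[0,1]$,
\begin{equation}\label{e:steps}
\alpha_j\to\alpha,\qquad\sigma_j\to\sqrt{1-\alpha^2}=\beta,\qquad\beta_j\to\beta,\qquad\sigma_j'\to\alpha .
\end{equation}
Put $F_j=\tilde U_jG_j$ and $F_j'=\tilde V_jG_j'$, and let $F_0'$ be a vector of independent signs. The coordinates of all the $F_j$ and $G_j$ are orthonormal. For different $j$ this holds because they are martingale differences, and for equal $j$ it follows from the moments of $\tilde U_j$. The same holds for the $F_j'$ and $G_j'$. Define
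\begin{equation}\label{e:xy}
\hat X=\frac1{\sqrt{dL}}\sum_{j=1}^L(\sigma_jF_j+\alpha_jG_j),\qquad
\hat Y=\frac1{\sqrt{dL}}\sum_{j=1}^L(\sigma_jG_j'+\alpha_jF_{j-1}').
\end{equation}
By the It\^o isometry, $\hat X\to X_1$ in $L^2$. Also, with $\alpha_1=\alpha_{L+1}=0$,
\[
\E\Big|\hat Y-\frac1{\sqrt{dL}}\sum_jV_{[j]}G_j'\Big|^2=\frac1L\sum_{j=1}^L\big[(\sigma_j-\beta_j)^2+(\alpha_{j+1}-\sigma_j')^2\big].
\]
This tends to zero by \eqref{e:steps} and the continuity of translation in $L^2$. Thus $\hat Y\to Y_1$ in $L^2$, and we fix $L$ such that
\begin{equation}\label{e:close}
\E\dist(\hat X,\mathbb T)^2<\varepsilon^2,\qquad\E\big(|\hat Y|-\sqrt W\big)^2<\varepsilon^2 .
\end{equation}

\emph{Step 3: The program.} The vector $G_j$ is independent of $\tilde U_1,\dots,\tilde U_j,G_1,\dots,G_{j-1}$. By sampling successively from conditional laws, we can realize $\tilde U_j$ as a function of $G_1,\dots,G_{j-1}$ and one extra Gaussian $Z_0$, without changing the joint law. Likewise, $\tilde V_j$ is a function of $W,G_1',\dots,G'_{j-1}$ and an independent uniform variable $\xi$. We let $\xi$ also supply $F_0'$ and one more independent sign $\nu_0$. Then
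\[
\nu_0\to Z_0,\quad F_0'\to G_1,\quad F_1\to G_1',\quad F_1'\to G_2,\quad\dots,\quad F_L\to G_L'
\]
is a program with $a=(W,\xi)$. Here $Z_0,F_j,G_j$ form the input side, and a vector step stands for $d$ scalar steps.

To make the program polynomial, let $a$ instead be the cell of $(W,\xi)$ in a finite product partition into intervals. Polynomials in the Gaussians, with coefficients depending on such a cell, are dense in $L^2$ as the partition varies. Replace the function in each scalar step by a nearby polynomial in the variables available to it. Then apply Gram--Schmidt on each side in chronological order. This leaves the Gaussians unchanged, since each is independent of everything before it. It changes the other variables arbitrarily little, since the original system is finite and orthonormal. We obtain a polynomial program in which the combinations \eqref{e:xy} still satisfy \eqref{e:close}.

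Let $w(a)\le W$ be the left endpoint of the interval containing $W$. We take the partition fine enough that $\E\,w(a)>1-\varepsilon^2$. Since $(\sqrt W-\sqrt w)^2\le W-w$, we get $\E(|\hat Y|-\sqrt{w(a)})^2<4\varepsilon^2$.

\emph{Step 4: The circuit.} Draw independent uniform variables $\xi_s$, and let $\mathbf a(s)$ be the cell of $(Np(s),\xi_s)$. For centered $\omega$, the mean of $\omega(\mathbf a(s))$ over $\xi_s$ is a fixed step function of $Np(s)$ with mean zero under the law of $W$. Its correlation with each $\chi_h$ is therefore $O(\disc_W(p))$. Hoeffding's inequality and a union bound over $h$ then give \eqref{e:side} in probability. Fix values $\xi_s$ for which \eqref{e:side} holds.

Run the program on $A=D'HD$, and form $\mathbf x,\mathbf y\in(\C^K)^N$ according to \eqref{e:xy}. By construction $A\mathbf F_j=\mathbf G_j'$ and $A\mathbf G_j=\mathbf F'_{j-1}$, so $\mathbf y=A\mathbf x$ exactly. Far enough along the sequence, Lemma~\ref{l:se} gives
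\[
\E\avg{\dist(\mathbf x,\mathbb T)^2}<\varepsilon^2,\qquad\E\avg{(|\mathbf y|-\sqrt{w(\mathbf a)})^2}<4\varepsilon^2 ,
\]
and also $\avg{(\sqrt{Np}-\sqrt{w(\mathbf a)})^2}\le1-\avg{w(\mathbf a)}<\varepsilon^2$.

Move each entry of $\mathbf x$ to a nearest point of $\mathbb T$, and call the result $\mathbf x^*$. The $K$ components of $\sqrt K D\mathbf x^*$ are valid vectors $f_k$ in \eqref{e:model}, and they generate $q(s)=|(A\mathbf x^*)(s)|^2/N$. Since $A$ is orthogonal, the triangle inequality gives $\E\|\sqrt p-\sqrt q\|_2^2\le(4\varepsilon)^2$.
\end{proof}

We will verify the discrepancy hypothesis with the following standard fourth-moment test.

\begin{lemma}\label{l:test}
For each $n$, let $p$ be a random distribution. Let $s_1,s_2,s_3$ be uniform bitstrings, independent of each other and of $p$, and let $s_4=s_1\oplus s_2\oplus s_3$. If $(Np(s_i))_{i\le4}$ converges in law to four independent copies of $W$, then $\disc_W(p)\to0$ in probability.
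\end{lemma}

\begin{proof}
Let $\varphi_\tau(s)=\mathbf 1[Np(s)>\tau]-\Pr[W>\tau]$. For fixed $\tau$,
\[
\E\sum_h\avg{\varphi_\tau\chi_h}^4=\E\prod_{i=1}^4\varphi_\tau(s_i)\to0 .
\]
For uniformity in $\tau$, choose finitely many thresholds $\tau_i$, including $\pm\infty$, with $\Pr[\tau_i<W\le\tau_{i+1}]\le\varepsilon$. Uniformly over $\tau\in[\tau_i,\tau_{i+1}]$, we have $\avg{|\varphi_\tau-\varphi_{\tau_i}|}\le2\varepsilon+o(1)$ in probability.
\end{proof}

In particular, the lemma applies to $p(s)=W_s/\sum_{s'}W_{s'}$, where the $W_s$ are independent copies of $W$. For exponential $W$, this $p$ is uniformly distributed on the simplex.

\subsection{A constant number of hidden units}

The simplest martingales, which move tangentially on growing spheres, already remove the dependence of $m$ on $n$.

\begin{theorem}\label{t:const}
If $(\E\sqrt W)^2\ge2^m/(2^{m+1}-1)$, then $\Delta_m(p)\to0$ as $\disc_W(p)\to0$.
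\end{theorem}

\begin{proof}
For $d\ge2$, let $\Theta_t$ be a stationary Brownian motion on the unit sphere of $\R^d$, evaluated at time $(\ln t)/(d-1)$. By It\^o's formula, $\sqrt t\,\Theta_t$ is an isotropic martingale with $U_t=(I-\Theta_t\Theta_t^{\mathsf T})/\sqrt{d-1}$. Its efficiency is $1-1/d$.

Let $X$ consist of $K$ independent planar copies, each scaled by $K^{-1/2}$. Then $\eta_X=1/2$. Let $Y$ be $\sqrt W$ times an independent copy in dimension $2K$. Then $\eta_Y=(\E\sqrt W)^2(1-\frac1{2K})\ge1/2$, and Lemma~\ref{l:match} applies.
\end{proof}

For exponential $W$ we have $(\E\sqrt W)^2=\pi/4>2/3$, so one hidden qubit suffices. For $m=0$ these martingales give only $\frac12+\frac\pi8<1$, and both have to be improved.

\subsection{No hidden units}

On the input side we add a small radial fluctuation that dies out at the final time. Define
\[
\kappa(T)=\frac12+\frac{2^T-1}5,\qquad0\le T\le1 .
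\]

\begin{lemma}\label{l:circle}
There is an isotropic martingale $X$ in $\C$, with law invariant under rotations and reflections, such that $|X_1|=1$ and $\eta_X(t)\ge\kappa(1-t)$.
\end{lemma}

\begin{proof}
\emph{Step 1: Construction.} We use a provisional clock $t\in(0,1)$ and write $T=1-t$. Let $\zeta_t$ be one coordinate of a stationary Brownian motion on the unit sphere of $\R^4$, evaluated at time $\ln(t/T)$. It has the semicircle density $\frac2\pi\sqrt{1-\zeta^2}$, and
\[
d\zeta=-\frac{3\zeta}{2tT}\,dt+\sqrt{\frac{1-\zeta^2}{tT}}\,dB .
\]
Set
\[
\lambda=\tfrac13T^{3/2},\qquad\mu=2\sqrt T\,\big(1-\tfrac23T\big),\qquad r_t=\sqrt t\,(1+\lambda\zeta_t).
\]
Note that $0\le\lambda\le\mu$, $\mu^2\le8/9$ and $\lambda+\mu=\sqrt T(2-T)$. It\^o's formula gives
\[
dr=\frac{1-\mu\zeta}{2\sqrt t}\,dt+u\,dB=\frac{v^2}{2r}\,dt+u\,dB,\qquad
u=\frac T3\sqrt{1-\zeta^2},\quad v=\sqrt{(1+\lambda\zeta)(1-\mu\zeta)} .
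\]
Given $\zeta$, let the angle $\phi_t$ have independent centered Gaussian increments with variance rate $v^2/r^2$, and let $\phi_{1/2}$ be independent and uniform modulo $2\pi$. Then every $\phi_t$ is uniform and independent of $\zeta$ and of the increments.

The drift of $X_t=r_te^{i\phi_t}$ vanishes, so $X$ is a bounded martingale. It extends continuously to $X_0=0$ and $|X_1|=1$. Its law is invariant under rotations and reflections, which gives isotropy. The eigenvalues of $U_t$ are $u$ and $v$.

\emph{Step 2: Efficiency.} The semicircle law is symmetric and satisfies
\[
\E\zeta^2=\tfrac14,\qquad\E\sqrt{1-\zeta^2}=\tfrac8{3\pi},\qquad\E\arcsin^2\zeta=\tfrac{\pi^2}{12}-\tfrac12<\tfrac{1.3}4 .
\]
Hence $\E u\ge0.2829\,T$, and
\begin{equation}\label{e:speed}
0<\E(u^2+v^2)=1-\frac{T^2}{12}+\frac{T^3}9\le1+\frac{T^3}{36}\le\Big(1+\frac{T^3}{72}\Big)^2 .
\end{equation}
To bound $\E v$, put $x=\arcsin(\lambda\zeta)$ and $y=\arcsin(\mu\zeta)$. Then $v=\cos\frac{x+y}2+\sin\frac{x-y}2$, and the second term is odd in $\zeta$. The Taylor coefficients of $\arcsin^2$ are nonnegative, so $\E\arcsin^2(c\zeta)\le\frac{c^2}4(1+0.3c^2)$ for $0\le c\le1$. By Minkowski's inequality,
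\[
\E v\ge1-\frac{\E(x+y)^2}8\ge1-\frac{(\lambda+\mu)^2(1+0.3\mu^2)}{32}.
\]
Substituting $\lambda,\mu$ and using $(1-T/2)^2(1-2T/3)^2\le e^{-7T/3}$, we get
\[
\E(u+v)\ge1+T\Big(0.1579+\frac T8-\frac{T^2}{32}-0.15\,Te^{-7T/3}\Big).
\]
We claim that $0.15\,Te^{-7T/3}\le0.0179+0.065\,T-0.048\,T^2$ on $[0,1]$. For $T\le0.1$, the left side is at most $0.015$ and the right side is at least $0.0179$. On $[0.1,1]$, the left side is at most $0.45/(7e)<0.0237$, while the right side is concave and exceeds $0.0239$ at both endpoints. This proves the claim. It follows that
\[
\E(u+v)\ge1+0.14\,T+0.06\,T^2+\frac{T^3}{60}\ge(1+0.14\,T+0.06\,T^2)\Big(1+\frac{T^3}{72}\Big).
\]
By \eqref{e:speed}, the efficiency is at least
\[
\tfrac12(1+0.14\,T+0.06\,T^2)^2\ge\tfrac12+\tfrac15(0.7\,T+0.3\,T^2)\ge\kappa(T).
\]
The last step uses $2^T-1\le T\ln2+(1-\ln2)T^2$ and $\ln2<0.7$.

Finally, take the variance $t'=\E|X_t|^2=t(1+\lambda^2/4)$ as the clock. It increases strictly from $0$ to $1$ by \eqref{e:speed}. Since $1-t'\le T$ and $\kappa$ is increasing, the efficiency is at least $\kappa(1-t')$.
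\end{proof}

On the output side we run the same martingale at a speed that depends on $W$. Likely outcomes advance early, and unlikely ones wait until near the end.

\begin{lemma}\label{l:pt}
Let $W$ be exponential with mean $1$. There is an isotropic martingale $Y$ in $\C$, with $W$ known at time $0$, such that $|Y_1|=\sqrt W$ and $\eta_Y(t)\ge1-\kappa(1-t)$.
\end{lemma}

\begin{proof}
Let $X$ be the martingale of Lemma~\ref{l:circle}, independent of $W$. With a provisional clock $\gamma\in[0,\infty]$, define
\[
Y_\gamma=\sqrt W\,X_{\theta(\gamma W)},\qquad\theta(x)=c\int_0^x\Big(\frac{1-e^{-y}}y\Big)^2dy,\qquad c=\frac1{2\ln2}.
\]
Put $J=1-e^{-\gamma W}$. Then
\begin{equation}\label{e:J}
\E J=\frac\gamma{1+\gamma},\qquad\E J^2=\frac{2\gamma^2}{(1+\gamma)(1+2\gamma)} .
\end{equation}
The derivative of $\E[W\theta(\gamma W)]$ in $\gamma$ is $c\,\E J^2/\gamma^2$, and its integral over $(0,\infty)$ is $1$. Hence $\theta(\infty)=1$, so $Y$ is well defined and $|Y_\infty|=\sqrt W$. Conditionally on $W$, the time change is deterministic. Thus $Y$ is a martingale, and it inherits the symmetries of $X$. With $\bar\theta=1-\theta$, its remaining variance is
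\[
R(\gamma)=\E[W\bar\theta(\gamma W)]=\log_2\frac{2+2\gamma}{1+2\gamma},
\]
which is convex and strictly decreasing. The normalized clock is $t=1-R(\gamma)$.

We need the mean of $\bar\theta(\gamma W)$ under the weight $J$. Write $J=\int_0^\gamma We^{-yW}dy$ and rescale $W$ by $1+y$. This gives
\begin{equation}\label{e:weighted}
\E[J\,\bar\theta(\gamma W)]=\int_0^\gamma\frac{R(\gamma/(1+y))}{(1+y)^2}\,dy=\int_{1/(1+\gamma)}^1R(\gamma z)\,dz\ge R(\bar\gamma)\,\E J,\qquad\bar\gamma=\frac{\gamma(2+\gamma)}{2+2\gamma},
\end{equation}
where the inequality is Jensen's.

The diffusion matrix of $Y$ is $(\sqrt c/\gamma)\,J\,U_{\theta(\gamma W)}$. Given $W$, the matrix $U_{\theta(\gamma W)}$ has mean squared Frobenius norm $1$ and mean trace at least $\sqrt{2\kappa(\bar\theta(\gamma W))}$. The function $\kappa(T)=0.3+0.2\cdot2^T$ is log-convex, so $\sqrt\kappa$ is convex and increasing. Jensen's inequality with the weight $J$, together with \eqref{e:J} and \eqref{e:weighted}, yields
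\[
\eta_Y\ge\frac{(\E J)^2}{\E J^2}\,\kappa(R(\bar\gamma))=\frac{1+2\gamma}{2+2\gamma}\Big(\frac12+\frac{1+\gamma}{5(1+3\gamma+\gamma^2)}\Big).
\]
Since $\kappa(R(\gamma))=\frac12+\frac1{5(1+2\gamma)}$, we obtain
\[
\eta_Y+\kappa(R(\gamma))-1\ge\frac1{5(1+2\gamma)}+\frac{1+2\gamma}{10(1+3\gamma+\gamma^2)}-\frac1{4(1+\gamma)} .
\]
Apply the arithmetic--geometric mean inequality to the first two terms, and use $1+3\gamma+\gamma^2\le\frac54(1+\gamma)^2$. Their sum is at least $\sqrt{8/125}/(1+\gamma)$. As $8/125>1/16$, the right side is positive.
\end{proof}

The main theorem follows by combining the two martingales.

\begin{theorem}[Typical universality without hidden units]\label{t:main}
Let $\varepsilon>0$.
\begin{enumerate}
\item There is $\rho>0$ such that every distribution $p$ with $\disc(p)\le\rho$ satisfies $\Delta_0(p)\le\varepsilon$.
\item If $p$ is uniform on the simplex of distributions over $\{0,1\}^n$, then for all large $n$,
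\[
\Pr[\Delta_0(p)>\varepsilon]\le\exp(-\varepsilon^22^{n-1}).
\]
\end{enumerate}
The same statements hold for the total variation distance to the model.
\end{theorem}

\begin{proof}
The martingales of Lemmas~\ref{l:circle} and~\ref{l:pt} satisfy the hypotheses of Lemma~\ref{l:match} with $m=0$. This proves the first part.

For the second, write $p(s)=|\psi(s)|^2$, with $\psi$ uniform on the unit sphere of $\C^N$. The function $\psi\mapsto\Delta_0(p)$ is $1$-Lipschitz. By Lemma~\ref{l:test} and the first part, its median is at most $\varepsilon/4$ for large $n$. By L\'evy's inequality \cite{ledoux}, a $1$-Lipschitz function on this sphere exceeds its median by more than $x$ with probability at most $e^{-(N-1)x^2}$. Take $x=3\varepsilon/4$.
\end{proof}

The proof is algorithmic. The polynomial program of Lemma~\ref{l:match} depends only on $\varepsilon$, and each of its steps costs one fast Hadamard transform. Given the table of $p$, phases with expected error at most $\varepsilon$ are therefore found in $O_\varepsilon(n2^n)$ arithmetic operations.

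The first part also applies to targets with far less randomness. Suppose that, for each fixed $k$, an ensemble of states is a $k$-design with relative error tending to zero, as are the outputs of sufficiently deep local random circuits \cite{bhh}. The joint moments of the four variables in Lemma~\ref{l:test} then converge to those of independent exponentials, which determine their law. So $\Delta_0(p)\to0$ in probability for the measurement distribution $p$ of such a state.

\subsection{Layers in place of hidden units}

A target that is far from typical can be made pseudorandom by one layer of random phases and Hadamard gates. This turns Theorem~\ref{t:main} into a worst-case statement. A related randomization is used for state synthesis in Ref.~\cite{irani}.

\begin{theorem}\label{t:layers}
For every $\varepsilon>0$ there are $\rho>0$ and $n_0$ such that the following hold, with error measured in Hellinger distance and with $D_1,D_2,D_3$ diagonal unitaries on the $n$ visible qubits.
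\begin{enumerate}
\item Every $p$ with $\max_sp(s)\le\rho$ is generated up to error $\varepsilon$ by measuring a state $HD_2HD_1H|0\rangle^{\otimes n}$.
\item For $n\ge n_0$, every $p$ is generated up to error $\varepsilon$ by measuring a state $HD_3HD_2HD_1H|0\rangle^{\otimes n}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\psi(s)=\sqrt{p(s)}\,z_s$, where the $z_s$ are independent uniform phases. Let $g=\sqrt NH\psi$ and $p'=|g|^2/N$. If a state generates $p'$ up to error $\varepsilon$, then a diagonal unitary brings it within $\varepsilon$ of $H\psi$. Applying $H$ then brings it within $\varepsilon$ of $\psi$. So $p$ needs at most one more layer than $p'$.

For the first part, suppose that $\max p\to0$. Each $g(x)=\sum_s\sqrt{p(s)}z_s\chi_x(s)$ is a sum of independent, uniformly small terms, and
\[
\E\,g(x)g(x')=0,\qquad\E\,g(x)\overline{g(x')}=\sum_sp(s)\chi_{x\oplus x'}(s).
\]
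For uniform $x\oplus x'$, the last sum has mean square $\sum_sp(s)^2\le\max p$. In the quadruple of Lemma~\ref{l:test}, the XOR of any two members is uniform. All cross-covariances therefore tend to zero in probability. By the Lindeberg central limit theorem, the four values of $g$ converge to independent standard complex Gaussians. Hence $\disc(p')\to0$ in probability, and Theorem~\ref{t:main} applies to $p'$.

For the second part, note that $\E|g(x)|^4\le2$ for every $p$. Some choice of phases therefore gives $\sum_xp'(x)^2\le2/N$. Then $\max p'\le\sqrt{2/N}$, and the first part applies to $p'$.
\end{proof}

\subsection{Remark on optimality}

Theorem~\ref{t:main} cannot extend to all targets, and the two layers in the first part of Theorem~\ref{t:layers} cannot be reduced to one. Take $p$ uniform on the $n$ strings of Hamming weight one. Suppose that $\Delta_0(p)\to0$ along a subsequence. Then there are sums $\sum_ic_i(-1)^{x_i}$, with $|c_i|^2=1/n$, whose modulus tends to $1$ in mean square over uniform $x$. Every limit law of such sums is a centered Gaussian in the plane, and no such Gaussian is supported on the unit circle.

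General phases are also essential. With phases in $\{0,\pi\}$, as in the approximate construction of Ref.~\cite{note}, the model has at most $2^{KN}$ output distributions. A total variation ball of radius $\varepsilon$ lies in a translate of $\varepsilon(\Sigma-\Sigma)$, where $\Sigma$ is the simplex. The volume of $\Sigma-\Sigma$ is $\binom{2N-2}{N-1}\le4^{N-1}$ times that of $\Sigma$ \cite{rs}. The fraction of targets approximated is thus at most $2^{KN}(4\varepsilon)^{N-1}$, which tends to zero for $\varepsilon<2^{-K-2}$. With these phases, no fixed number of hidden qubits gives the conclusion of Theorem~\ref{t:main}.

Two questions remain open. Our proof gives no rate at which the typical error vanishes with $n$. It also does not decide whether a typical distribution can be generated \emph{exactly} without hidden units.

\section{Discussion}\label{s:discussion}

At any fixed accuracy, the $2^n-1$ phases of the plain IQP-QCBM suffice for almost every distribution. Hidden units are needed only on a doubly exponentially small part of the simplex. Every target in that part has a recognizable feature: its histogram is not Porter--Thomas, or one of its level sets correlates with a parity. For large $n$, even those targets can be reached by adding two diagonal layers instead of qubits.

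These are statements about expressivity. The circuits use exponentially many gates, and the usual classical estimator of expectation values applies to a single diagonal layer. Data sets met in practice are also often sparse and structured, so they may well belong to the exceptional set. The results suggest that hidden units should be judged by how they handle such structure, since a generic target does not call for them.

\end{document}
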